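# A Short Proof of the Convergence of Statistical Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—Statistical search minimizes a function by comparing averages of noisy measurements at a basepoint and at a trial point. Devroye proved in 1976 that the value at the basepoint is asymptotically no larger than the essential infimum of the function, with probability one or in probability. His theorems require exploration probabilities with a divergent sum, acceptance thresholds tending to zero, and sample sizes that grow at rates suited to the noise. The noise may be absent, bounded, or have a uniformly bounded even moment. Both theorems are derived here, in all their cases, from one inequality that holds on every sample path. No Lyapunov function or convergence theorem for random processes is used. Two of the original hypotheses are dropped and a third is weakened.

## Introduction

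RANDOM SEARCH [2], [3] keeps the better of two points, the current basepoint and a new trial point. With exact measurements its convergence is easy to see: the value at the basepoint never increases, and a good trial point is drawn sooner or later [6], [7, Theorem 1]. Noise destroys the first property. Gurin [4] answered this with repeated measurements and an acceptance threshold. Devroye [1] proved two convergence theorems for a general form of that scheme, in which most trial points may be chosen by an arbitrary rule. Related schemes are treated in [8].

The proofs in [1] rest on two separate drift inequalities. For the first, the expected loss from a wrong decision is maximized over three ranges of the trial value, for each kind of noise. For the second, the probabilities of entering and of leaving a level set are estimated. The convergence theorems of Braverman and Rozonoer [5] are then applied to each.

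The shortest argument known to the present writer for a noisy result of this kind is that of Zhou and Jiang [9], condensed by Zhou and Spall [10]. It concerns a variant with pooled measurements, independent trial points, and sub-Gaussian noise. By the Borel–Cantelli lemma the errors eventually stay below the threshold, and from then on the search is monotone. That argument cannot give the first theorem of [1], which allows a zero threshold and infinitely many uphill moves (Remark 1.2 below). Nor does it give convergence in probability when the error probabilities are not summable.

The proof in this paper does not wait for the errors to fall below the threshold. It adds up the amounts by which they exceed it. The result, inequality (5), holds on every path and from every starting time, and both modes of convergence follow from it by Markov's inequality. No acceptance probability is estimated, and the kinds of noise differ only in the bound on one expectation.

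The closest earlier statement is the upper bound in [10, eq. (15)], which is essentially (5) with all the excesses equal to zero. Summing the harm done by wrong decisions is already the idea of [1], where it is done in conditional expectation. Charging a comparison with the size of its estimation error is familiar in local search; see, for instance, [11, Lemma 3.1]. Apart from textbook probability, the only result used without proof is Hoeffding's inequality [12], which [1] also uses.

## Problem Formulation

A measurement $\zeta$ at a point $w\in W\subseteq E^d$ has a distribution depending measurably on $w$, with finite mean $Q(w)$. A probability distribution $g_B$ on $W$ is given. So are number sequences $\alpha_j\in[0,1]$ and $\varepsilon_j\ge0$, and integers $\lambda_{Bj},\lambda_{Tj}\ge1$. The *history* at cycle $j$ is everything generated before that cycle, including the basepoint $w_j$.

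Starting from any $w_0$, random or not, cycle $j=0,1,2,\ldots$ runs as follows.

1) Take $\lambda_{Bj}$ measurements at $w_j$, with average $\zeta_j$.

2) Generate a trial point $w^*_{j+1}$. Given the history, its distribution is $\alpha_jg_B+(1-\alpha_j)g_j^*$. The distribution $g_j^*$ on $W$ is arbitrary and may depend on the history. Any number of auxiliary measurements may be spent in this step.

3) Take $\lambda_{Tj}$ measurements at $w^*_{j+1}$, with average $\zeta^*_{j+1}$.

4) Set

$$w_{j+1}=\begin{cases}w^*_{j+1},&\text{if }\zeta^*_{j+1}<\zeta_j-\varepsilon_j\\ w_j,&\text{otherwise.}\end{cases}\tag{1}$$

Given the history and the point being measured, the measurements in each batch are independent and have the distribution belonging to that point. This is the procedure of [1], with its condition (H5) on the sample sizes built in. The labels (H$\cdot$) below are those of [1].

## Notations and Definitions

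As in [1, eq. (19)], the minimum is the essential infimum of $Q$ under $g_B$:

$$P_B(q)\triangleq g_B\{w:Q(w)\le q\},\qquad q_{\min}\triangleq\inf\{q:P_B(q)>0\}.\tag{2}$$

Write

$$q_j\triangleq Q(w_j),\qquad u_j\triangleq Q(w^*_{j+1}),\qquad \bar q_j\triangleq\max\{q_j,q_{\min}\}.$$

Convergence of $\bar q_j$ to $q_{\min}$ with probability one means that $\limsup q_j\le q_{\min}$ almost surely. Convergence in probability means that $\text{Prob}\{q_j>b\}\to0$ for every real $b>q_{\min}$. The value $q_{\min}=-\infty$ is allowed.

The errors of the two averages are $\delta_j\triangleq\zeta_j-q_j$ and $\delta_j^*\triangleq\zeta^*_{j+1}-u_j$. With $x^+=\max\{x,0\}$, define the *excess* in cycle $j$ by

$$r_j\triangleq(|\delta_j|-\varepsilon_j/2)^++(|\delta_j^*|-\varepsilon_j/2)^+.\tag{3}$$

Thus $r_j\ge0$ and $|\delta_j-\delta_j^*|\le\varepsilon_j+r_j$.

Finally, let $\mu_k\triangleq\sup_wE\{|\zeta-Q(w)|^k\mid w\}$. There are three kinds of environment:

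$$\mu_2=0\quad\text{(deterministic)}\tag{H6}$$

$$\mu_k<\infty\text{ for some even }k\ge2\quad\text{(}Q\text{-model)}\tag{H7}$$

$$\zeta\in[0,1]\quad\text{(}S\text{-model, which includes the }P\text{-model }\zeta\in\{0,1\}\text{)}.\tag{H10}$$

## Theorems of Convergence of Statistical Search

Assume throughout that

$$\sum_j\alpha_j=\infty\tag{H3}$$

$$\lim_{j\to\infty}\varepsilon_j=0.\tag{H12}$$

*The basic inequality.* If the trial point is accepted, then (1) gives

$$q_{j+1}=u_j<q_j+(\delta_j-\delta_j^*)-\varepsilon_j\le q_j+r_j.$$

If it is rejected, then

$$q_{j+1}=q_j\le u_j+(\delta_j^*-\delta_j)+\varepsilon_j\le u_j+2\varepsilon_j+r_j.$$

In either case,

$$q_{j+1}\le\min\{q_j,\;u_j+2\varepsilon_j\}+r_j.\tag{4}$$

Use the second entry of the minimum in cycle $j$ and the first entry in each later cycle. This gives

$$q_i\le u_j+2\varepsilon_j+(r_j+\cdots+r_{i-1}),\qquad\text{for all }j<i.\tag{5}$$

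So the basepoint is as good as any earlier trial point, up to twice the threshold and the excess accumulated since then.

Fix a real $b>q_{\min}$ and write $b=c+3\eta$ with $c>q_{\min}$ and $\eta>0$. By (2), $\theta\triangleq P_B(c)>0$. Whatever the history, the event $u_j\le c$ has conditional probability at least $\theta\alpha_j$. Conditioning on one cycle after another,

$$\text{Prob}\{u_j>c\text{ for all }m\le j<n\}\le\prod_{m\le j<n}(1-\theta\alpha_j)\le\exp\Big(-\theta\sum_{m\le j<n}\alpha_j\Big).\tag{6}$$

Take $m$ so large that $\varepsilon_j\le\eta$ for all $j\ge m$, and let $m<n\le N\le\infty$. Suppose that $u_j\le c$ for some $j$ with $m\le j<n$, and that $\sum_{m\le l<N}r_l\le\eta$. Then (5) gives $q_i\le b$ for every integer $i$ with $n\le i\le N$. By (6) and Markov's inequality,

$$\text{Prob}\Big\{\sup_{n\le i\le N}q_i>b\Big\}\le\exp\Big(-\theta\sum_{m\le j<n}\alpha_j\Big)+\frac1\eta\sum_{m\le j<N}E\{r_j\}.\tag{7}$$

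*Convergence with probability one.* Suppose that

$$\sum_jE\{r_j\}<\infty.\tag{8}$$

In (7), take $N=\infty$, let $n\to\infty$, and then let $m\to\infty$. This shows that $\text{Prob}\{\limsup q_i>b\}=0$. Letting $b$ decrease to $q_{\min}$ along a sequence gives $\bar q_j\to q_{\min}$ with probability one.

*Convergence in probability.* Suppose instead that

$$\text{for every }\gamma>0,\qquad E\{r_j\}\le\gamma\alpha_j\quad\text{for all large }j.\tag{9}$$

Fix $T>0$. For large $n$, let $m$ be the largest index with $\sum_{m\le j<n}\alpha_j\ge T$. This sum is at most $T+1$, and $m\to\infty$ as $n\to\infty$ by (H3). Hence (7) with $N=n$ gives

$$\limsup_{n\to\infty}\text{Prob}\{q_n>b\}\le e^{-\theta T}+\gamma(T+1)/\eta.$$

Letting $\gamma\to0$ and then $T\to\infty$ gives $\bar q_j\to q_{\min}$ in probability.

It remains to check that the hypotheses of [1] imply (8) or (9). This is done in the Appendix. In the two theorems, a condition on $\lambda_j$ is required for both $\lambda_j=\lambda_{Bj}$ and $\lambda_j=\lambda_{Tj}$, and a term with a zero denominator is infinite.

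*Theorem 1:* Assume (H3) and (H12). Suppose that the environment satisfies (H6); or that it satisfies (H7) and one of

$$\sum_{j\ge1}\varepsilon_j^{1-k}\lambda_j^{-k/2}<\infty\tag{H8}$$

$$\sum_{j\ge1}\lambda_j^{-1/2}<\infty\tag{H9}$$

$$\sum_{j\ge1}\varepsilon_j^{-k}\lambda_j^{-k/2}<\infty\tag{H13}$$

holds; or that it satisfies (H10) and one of

$$\sum_{j\ge1}(\varepsilon_j\lambda_j)^{-1}e^{-\lambda_j\varepsilon_j^2/8}<\infty\tag{H11}$$

$$\sum_{j\ge1}e^{-\lambda_j\varepsilon_j^2/2}<\infty\tag{H14}$$

holds. Then $\bar q_j\to q_{\min}$ with probability one.

*Remark 1.1:* This contains Theorem 1 of [1] and the probability-one part of Theorem 2 of [1]. The hypotheses (H1), $E\{|\bar q_0|\}<\infty$, and (H2), $|q_{\min}|<\infty$, are not needed. The hypothesis (H4), $\sum\varepsilon_j<\infty$, is weakened to (H12). The proof also allows 2 in place of 8 in (H11).

*Remark 1.2:* The search need not become monotone. Take $W=[0,\infty)$, $Q(w)=w$, exponential $g_B$, $w_0=0$, and independent standard normal measurement errors. Let $\alpha_j=1/2$, $\varepsilon_j=0$, and $\lambda_{Bj}=\lambda_{Tj}=(j+1)^4$. Let $g_j^*$ be concentrated at $w_j+(j+1)^{-2}$. Theorem 1 of [1] applies through (H7) and (H9). Yet each such uphill trial point is accepted with the same probability $p>0$, the probability that a standard normal variable exceeds $1/\sqrt2$. Given any history, $q_{j+1}>q_j$ has probability at least $p/2$, so it happens infinitely often with probability one. The excess terms in (5) are therefore needed.

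*Theorem 2:* Assume (H3) and (H12). Suppose that the environment satisfies (H6); or that it satisfies (H7) and

$$\lim_{j\to\infty}\alpha_j^{-1}\varepsilon_j^{-k}\lambda_j^{-k/2}=0;\tag{H15}$$

or that it satisfies (H10) and

$$\lim_{j\to\infty}\alpha_j^{-1}e^{-\lambda_j\varepsilon_j^2/2}=0.\tag{H16}$$

Then $\bar q_j\to q_{\min}$ in probability.

*Remark 2.1:* This is the remaining part of Theorem 2 of [1], again without (H2). By (A2) below, (9) also holds whenever $\mu_2<\infty$ and $\alpha_j^2\lambda_j\to\infty$. Under (H3) and (H12) this gives convergence in probability even with $\varepsilon_j=0$, a case that (H15) and (H16) exclude.

*Remark 2.2:* Both theorems cover the adaptive parameters mentioned in [1, Remark 1]. Let the parameters of each cycle be chosen from the history. Suppose that the exploration probability, the two sample sizes, and the threshold are bounded below by number sequences $\alpha_j,\lambda_{Bj},\lambda_{Tj},\varepsilon_j$ satisfying the hypotheses. Suppose also that the threshold is at most a number sequence $\varepsilon_j'\to0$. Then (4) and (5) hold with $2\varepsilon_j'$ in place of $2\varepsilon_j$, and (6) is unchanged. The bounds (A2)–(A5) decrease in $\lambda$, so the rest of the proof applies as it stands.

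## Conclusion

Under (H3) and (H12), statistical search converges with probability one if the expected excesses are summable. It converges in probability if they are negligible compared with the exploration probabilities. Every sample-size condition in the two theorems of [1] is a way of ensuring one of these properties.

Two questions are not treated here.

1) Inequalities (4)–(7) do not use the fact that $\zeta_j$ and $\zeta^*_{j+1}$ are sample averages. Pooled or robust estimates can be handled in the same way once $E\{r_j\}$ has been bounded for them.

2) The bound (7) is stated in cycles. The best division of a fixed number of measurements among the cycles is a separate problem.

## Appendix

Let $\delta$ be the error of an average of $\lambda$ independent measurements at $w$, and put

$$R(\lambda,\varepsilon)\triangleq\sup_wE\{(|\delta|-\varepsilon/2)^+\}.$$

Conditioning on the point being measured in each term of (3) gives

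$$E\{r_j\}\le R(\lambda_{Bj},\varepsilon_j)+R(\lambda_{Tj},\varepsilon_j).\tag{A1}$$

The following estimates of $R$ are standard and are included for completeness.

*1) Deterministic environment:* Here $R=0$.

*2) Q-model environment:* Since $E\{|\delta|\}^2\le E\{\delta^2\}\le\mu_2/\lambda$,

$$R(\lambda,\varepsilon)\le\sqrt{\mu_2}\,\lambda^{-1/2},\tag{A2}$$

and $\mu_2\le\mu_k^{2/k}<\infty$.

Next write $\lambda\delta=Y_1+\cdots+Y_\lambda$, where the $Y_i$ are the centered measurements, and expand the $k$th power. A product in which some index occurs exactly once has mean zero. Every other product involves at most $k/2$ distinct indices, so there are at most $\lambda^{k/2}(k/2)^k$ of them. Each has mean at most $\mu_k$ by Hölder's inequality. Hence $E\{\delta^k\}\le(k/2)^k\mu_k\lambda^{-k/2}$. For $\varepsilon>0$ we have $(|\delta|-\varepsilon/2)^+\le(2/\varepsilon)^{k-1}\delta^k$, and so

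$$R(\lambda,\varepsilon)\le\tfrac12k^k\mu_k\,\varepsilon^{1-k}\lambda^{-k/2}.\tag{A3}$$

*3) S-model and P-model environments:* Hoeffding's inequality [12] states that the error $\delta$ of an average of $\lambda$ independent variables in $[0,1]$ satisfies $\text{Prob}\{|\delta|>x\}\le2e^{-2\lambda x^2}$ for $x\ge0$. Since $|\delta|\le1$,

$$R(\lambda,\varepsilon)\le\sup_w\text{Prob}\{|\delta|>\varepsilon/2\}\le2e^{-\lambda\varepsilon^2/2}.\tag{A4}$$

For $\varepsilon>0$, integrating the tail and inserting the factor $2x/\varepsilon\ge1$ gives

$$R(\lambda,\varepsilon)\le\int_{\varepsilon/2}^\infty\frac{2x}{\varepsilon}\,2e^{-2\lambda x^2}\,dx=(\varepsilon\lambda)^{-1}e^{-\lambda\varepsilon^2/2}.\tag{A5}$$

### Proof of Theorem 1

By (A1), condition (8) holds if $\sum_jR(\lambda_j,\varepsilon_j)<\infty$ for both sequences of sample sizes. Under (H6) every term is zero. Otherwise, use (A3) for (H8), (A2) for (H9), (A5) for (H11), and (A4) for (H14). Finally, (H13) implies (H8) because $\varepsilon_j$ is bounded. ∎

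### Proof of Theorem 2

By (A1), it suffices to bound $R(\lambda_j,\varepsilon_j)$ for both sequences. Under (H6), condition (9) is trivial. Under (H15), (A3) and the boundedness of $\varepsilon_j$ give $R(\lambda_j,\varepsilon_j)/\alpha_j\to0$. Under (H16), (A4) gives the same limit. Thus (9) holds in each case. ∎
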